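# Counting and computing stable models near a given set of atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stable models of a finite propositional normal logic program that differ from a given set $Z$ in at most $k$ atoms. Small and large stable models are the cases in which $Z$ is empty or contains all atoms. Let $m$ be the size of the program and $\nu$ the number of pairs of atoms joined by a negative dependency. We show that, for every $Z$ and $0\le x\le1$,
$$\sum_{M\text{ stable}}x^{|M\triangle Z|}\le(1+x^2)^\nu,$$
and that equality is attained for every $\nu$. Hence, for $1\le k\le\nu$, at most $B=2^{\nu H(k/2\nu)}$ stable models lie within distance $k$ of $Z$, where $H$ is the binary entropy. A randomized algorithm finds one of them in expected time $O(mB)$. For fixed $k$, a deterministic algorithm lists them all in time $O(m\nu^{k/2})$. In particular, a stable model omitting at most $k$ atoms can be found in time $O(m^{k/2+1})$. We prove that this exponent can be lowered for some $k$ if and only if satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. Finally, the existence of a stable model of size at least $|P|-k$ can be decided on a word RAM in time $O(m+k^32^k)$, which answers a question of Truszczyński.

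## 1 Introduction

Under the stable model semantics [12], a logic program describes a search problem whose solutions are its stable models. Often the solutions of interest are those close to a given set of atoms. That set may be an old solution that needs repair, the current solution of a local search, or a set of preferred truth values. We ask how many stable models can lie close to one set, and how fast they can be found.

We first fix the terminology. All programs are finite, propositional and normal. A *rule* $r$ has the form
$$a\leftarrow b_1,\ldots,b_s,\mathbf{not}(c_1),\ldots,\mathbf{not}(c_t).$$
We write $h(r)=a$, $b^+(r)=\{b_1,\ldots,b_s\}$ and $b^-(r)=\{c_1,\ldots,c_t\}$. Deleting the negative literals gives the rule $horn(r)$. The sets of all atoms, of heads, and of negated atoms of a program $P$ are $At(P)$, $h(P)$ and $Neg(P)$. Throughout, $|P|$ is the number of rules, $n$ the number of atoms, and $m$ the number of occurrences of atoms.

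The *reduct* of $P$ by $M$ is $P^M=\{horn(r): r\in P,\ b^-(r)\cap M=\emptyset\}$. The set $M$ is a *stable model* if it equals the least model $LM(P^M)$. Least models are computable in linear time [7], so stability can be tested in time $O(m)$. A rule is *generating* for a stable model $M$ if $M$ satisfies its body. The atoms of $M$ can be ordered so that each is the head of a generating rule whose positive body consists of earlier atoms.

We call a rule with $h(r)\in b^-(r)$ a *constraint*. A constraint is never generating. The *negation graph* $G(P)$ is the simple undirected graph on $At(P)$ that joins $h(r)$ to each atom of $b^-(r)$, for every rule $r$ that is not a constraint. We denote its number of edges by $\nu$. Thus $\nu\le m$, and neither Horn rules nor constraints contribute to $\nu$.

We consider three problems. In each of them, $k\ge1$.

- **$NSM$ (near stable models).** Given $P$, a set $Z\subseteq At(P)$ and $k$, is there a stable model $M$ with $|M\triangle Z|\le k$?
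- **$LSM^{at}$.** Given $P$ and $k$, is there a stable model with at least $|At(P)|-k$ atoms?
- **$LSM$.** Given $P$ and $k$, is there a stable model with at least $|P|-k$ atoms?

We write $NSM(k)$ and $LSM^{at}(k)$ when $k$ is fixed. The problem $LSM^{at}$ is the case $Z=At(P)$ of $NSM$. The case $Z=\emptyset$ is the small stable model problem.

Trying all sets within distance $k$ of $Z$ solves $NSM(k)$ in time $O(mn^k)$. Truszczyński [21] improved this to $O(mn^{k-1})$ for $Z=\emptyset$. He also solved $LSM$ in time $O(2^{k+k^2}m)$, and asked for an algorithm running in time $O(m+f(k))$. Lonc and Truszczyński [18] proved that $LSM^{at}$ is W[3]-hard. We know of no published algorithm for $LSM^{at}(k)$ or $NSM(k)$ that substantially improves on exhaustive search.

Our main result is the inequality stated in the abstract (Theorem 4.2). It holds for every centre $Z$, whatever the positive part of the program. It bounds the number of stable models within distance $k$ of $Z$ by
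$$B(\nu,k)=\min_{0<x\le1}x^{-k}(1+x^2)^\nu .$$
For $k\ge\nu$ this equals $2^\nu$. For $k\le\nu$ the minimum is attained at $x^2=k/(2\nu-k)$, and
$$B(\nu,k)=2^{\nu H(k/2\nu)}\le(2e\nu/k)^{k/2},$$
where $H(p)=-p\log p-(1-p)\log(1-p)$ and logarithms are binary. For even $k\le\nu$, the bound is attained within a factor $2\sqrt k$.

The same function governs the running time. We solve $NSM$ by a randomized algorithm in expected time $O(mB(\nu,k))$, and $NSM(k)$ deterministically in time $O(m\nu^{k/2})$. Under the hypothesis on circuits stated in Section 2, we prove two matching lower bounds:

- For every fixed $k$, the optimal exponent of $m$ for $LSM^{at}(k)$ and $NSM(k)$ is exactly $k/2+1$. This assertion is in fact equivalent to the hypothesis.
- When $k\le\nu$ is even and grows with $\nu$, subject to a mild regularity condition, $B$ cannot be replaced by $B^{1-\varepsilon}$.

Earlier extremal results count all stable models in terms of the number of rules or the size of a program [6], or the number of negated atoms [3]. Distances between stable models are studied in [8]. For stable extensions of argumentation frameworks, $NSM$ is essentially the repair problem of Kim, Ordyniak and Szeider [14]. They prove it W[1]-hard in general and fixed-parameter tractable for bounded degree. The exponent $k/2$ is familiar from counting cliques in a graph with a given number of edges [2]. Related algorithms are known for small independent dominating sets [15], which are stable models of special programs without positive bodies.

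Our randomized algorithm frees a random set of atoms, freezes the others, and solves what remains. This step is used as a heuristic in large-neighbourhood search [9]. It is also related to random separation [5] and to independence covering families [17]. Our contribution is its sharp analysis, through a comparison with the matchings of $G(P)$.

Section 2 recalls the hypothesis on circuits. Section 3 treats stable models with some atoms frozen. Sections 4 and 5 contain the inequality and the algorithms, and Section 6 contains the lower bounds. Section 7 deals with $LSM$, and Section 8 lists open problems.

## 2 Circuits and exhaustive search

We use a random access machine with words of logarithmic length, and we assume that atoms are numbered consecutively. To *list* a family means to output each of its members at least once, and nothing else. When $k$ is said to be fixed, hidden constants may depend on it.

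A *circuit* with $N$ inputs has $2N$ literal nodes $y_i,\neg y_i$, followed by AND and OR gates of fan-in two. One gate, $out$, is the output. The *size* $s$ is the number of nodes. By De Morgan's laws, a circuit with arbitrary negations can be put in this form in linear time. Constants can be written as $y_1\wedge\neg y_1$ and $y_1\vee\neg y_1$.

> **Circuit-SETH.** There are no constants $\delta>0$ and $c$ such that satisfiability of circuits with $N$ inputs and size $s$ can be decided in time $O(2^{(1-\delta)N}s^c)$.

Lampis [16] gives equivalent formulations in terms of Horn backdoors and weighted circuit satisfiability. The hypothesis should be distinguished from ETH and SETH for CNF formulas of bounded width, whose refutations were announced in 2026 (see [11] and its references). Those algorithms do not cover circuits of arbitrary size, and to our knowledge Circuit-SETH is open.

The hypothesis is used only in Section 6. The results there hold if all algorithms, including those in the hypothesis, are deterministic. They also hold if all algorithms are allowed to be randomized with bounded error.

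## 3 Stable models that agree with $Z$ outside a set

Let $W$ be an independent set of $G(P)$ and let $Y\subseteq At(P)\setminus W$. Define the Horn program $P[Y,W]$ to consist of

1. the atoms of $Y$, as facts, and
2. the rules $horn(r)$, for all $r\in P$ such that $r$ is not a constraint, $h(r)\in W$ and $b^-(r)\cap Y=\emptyset$.

**Lemma 3.1.** *If $M$ is a stable model of $P$ and $M\setminus W=Y$, then $M=LM(P[Y,W])$.*

Proof: Let $r$ be a rule with $h(r)\in W$ that is not a constraint. Since $W$ is independent, $b^-(r)\cap W=\emptyset$. Hence $b^-(r)\cap Y=b^-(r)\cap M$. Every rule of the second kind therefore belongs to $P^M$. Since also $Y\subseteq M$, we get $LM(P[Y,W])\subseteq M$.

For the converse inclusion, use induction along a derivation order of $M$. An atom of $M\setminus W$ is a fact of $P[Y,W]$. An atom of $M\cap W$ is the head of a generating rule $r$ whose positive body consists of earlier atoms. This rule is not a constraint, so $horn(r)\in P[Y,W]$, and the atom is derived. $\Box$

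For a graph $G$, let $\tau(G)$ be the least size of a vertex cover. For $S\subseteq At(P)$, let $\tau(S)$ be this number for the subgraph of $G(P)$ induced by $S$. The next lemma is a local form of the evaluation of Horn backdoors by Fichte and Szeider [10], who also identified these backdoors with vertex covers.

**Lemma 3.2.** *Let $Z,S\subseteq At(P)$. At most $2^{\tau(S)}$ stable models $M$ satisfy $M\triangle Z\subseteq S$. They can be listed in time $O(2^{\tau(S)}m)$.*

Proof: Let $C$ be a minimum vertex cover of the subgraph induced by $S$. The set $W=S\setminus C$ is independent. If $M\triangle Z\subseteq S$, then
$$M\setminus W=(Z\setminus S)\cup(M\cap C).$$
By Lemma 3.1, $M$ is determined by $M\cap C$. For each of the $2^{\tau(S)}$ subsets of $C$, we compute the corresponding least model and test it for stability in time $O(m)$. Each candidate agrees with $Z$ outside $S$.

To find $C$, we branch on the two ends of an uncovered edge, with depth limit $j=0,1,2,\ldots$ in turn. The search with limit $j$ takes time $O(2^jm)$, and it first succeeds for $j=\tau(S)$. $\Box$

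## 4 The number of stable models near $Z$

We will apply Lemma 3.2 to a random set $S$. For this we need an upper bound on $2^{\tau}$ whose expectation is easy to compute. Let $\mu(G)$ be the number of matchings of a graph $G$, including the empty matching.

**Lemma 4.1.** *For every simple graph $G$, $2^{\tau(G)}\le\mu(G)$.*

Proof: We use induction on the number of vertices. If all degrees are at most one, then $G$ has exactly $\tau(G)$ edges, they are pairwise disjoint, and equality holds.

Otherwise some vertex $v$ has two distinct neighbours $u$ and $u'$. Count separately the matchings that avoid $v$, those that contain $vu$, and those that contain $vu'$. Deleting a vertex lowers $\tau$ by at most one, so
$$\begin{aligned}\mu(G)&\ge\mu(G-v)+\mu(G-v-u)+\mu(G-v-u')\\&\ge2^{\tau(G)-1}+2\cdot2^{\tau(G)-2}=2^{\tau(G)}.\qquad\Box\end{aligned}$$

We can now prove the main inequality. We allow a separate weight for each atom, so that weighted distances are covered too.

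**Theorem 4.2.** *Let $P$ be a program, let $Z\subseteq At(P)$, and let $x_a\in[0,1]$ for $a\in At(P)$. Then*
$$\sum_{M\text{ stable}}\ \prod_{a\in M\triangle Z}x_a\ \le\sum_{F\text{ a matching of }G(P)}\ \prod_{ab\in F}x_ax_b\ \le\prod_{ab\in E(G(P))}(1+x_ax_b).$$
*In particular, $\sum_{M}x^{|M\triangle Z|}\le(1+x^2)^\nu$ for $0\le x\le1$.*

Proof: Form a random set $S$ by including each atom $a$ independently with probability $x_a$. The first sum is the expected number of stable models $M$ with $M\triangle Z\subseteq S$. By Lemma 3.2, it is at most $\mathbb E\,2^{\tau(S)}$. By Lemma 4.1, this is at most the expected number of matchings of $G(P)$ whose vertices all lie in $S$. That expectation is the second sum. The last inequality follows by extending the sum from matchings to all sets of edges. $\Box$

Expressing a weight enumerator through restrictions to subsets of coordinates is an idea from coding theory [13]. For later use, we record what the proof gives when all $x_a$ equal $x$:
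$$\mathbb E\,2^{\tau(S)}\le(1+x^2)^\nu. \tag{1}$$

**Theorem 4.3.** *For all $P$, $Z$ and $k$, at most $B(\nu,k)$ stable models lie within distance $k$ of $Z$. For every $\nu$, there is a pair $P,Z$ with $\sum_Mx^{|M\triangle Z|}=(1+x^2)^\nu$ for all $x$. For this pair and every even $k$ with $2\le k\le\nu$, at least $B(\nu,k)/(2\sqrt k)$ stable models lie at distance $k$ from $Z$.*

Proof: A stable model within distance $k$ contributes at least $x^k$ to the sum in Theorem 4.2. This proves the first assertion.

Let $P_\nu$ consist of the rules $a_i\leftarrow\mathbf{not}(b_i)$ and $b_i\leftarrow\mathbf{not}(a_i)$ for $1\le i\le\nu$, and let $Z=\{b_1,\ldots,b_\nu\}$. The stable models choose one atom from each pair. Exactly $\binom\nu j$ of them are at distance $2j$ from $Z$, which gives the equality.

For $0<p<1$ with $p\nu$ an integer, $\binom{\nu}{p\nu}\ge2^{\nu H(p)}/\sqrt{8\nu p(1-p)}$ [19, Chapter 10]. Taking $p=k/2\nu$ yields
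$$\binom{\nu}{k/2}\ge\frac{B(\nu,k)}{2\sqrt k}, \tag{2}$$
and the last assertion follows. $\Box$

## 5 Computing stable models near $Z$

The proof of Theorem 4.2 leads to the following algorithm.

> **Algorithm for the problem $NSM$**
>
> **Input:** $P$, $Z$, $k$ and a number of rounds $R$.
>
> (1) Put $x=\sqrt{k/(2\nu-k)}$ if $k<\nu$, and $x=1$ otherwise.
>
> (2) Repeat steps (3)–(5) $R$ times.
>
> (3) Form $S$ by including each atom independently with probability $x$.
>
> (4) List the stable models $M$ with $M\triangle Z\subseteq S$, using Lemma 3.2.
>
> (5) Output those for which $|M\triangle Z|\le k$.

By (1), a round takes expected time $O(m(1+x^2)^\nu)$. A given stable model within distance $k$ is output in a round with probability at least $x^k$. Thus it is missed in all rounds with probability at most $\exp(-Rx^k)$.

To find one model, we take $R=\lceil2x^{-k}\rceil$. To find all of them, we take $R=\lceil x^{-k}\ln(3B)\rceil$, where $B=B(\nu,k)$. By Theorem 4.3 and the union bound, the probability of missing some model is then at most $1/3$.

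Fair coins suffice for step (3). When $x<1$, round the sampling probability up to a multiple of $2^{-\lceil\log\nu\rceil}$. This does not lower the success probability, and it multiplies the bound (1) by at most $e^2$. We have proved the following result.

**Theorem 5.1.** *Let $B=B(\nu,k)$. In expected time $O(mB)$, a randomized algorithm finds a stable model within distance $k$ of $Z$ with probability at least $2/3$, if one exists. In expected time $O(mB\log(3B))$, it lists all such models with probability at least $2/3$. It never outputs any other set. The hidden constants do not depend on $k$.*

For fixed $k$, randomness can be removed. We divide the atoms into $O(\sqrt\nu)$ classes and let $S$ range over the unions of $k$ classes. The partition is built with a potential function, in the manner of pessimistic estimators [20].

**Lemma 5.2.** *Fix $k\ge1$, and suppose that $\nu\ge1$. In time $O(m+\nu^{3/2})$, one can partition $At(P)$ into possibly empty classes $V_1,\ldots,V_q$, where $q=O(\sqrt\nu)$, with the following property. For $K=(i_1,\ldots,i_k)\in\{1,\ldots,q\}^k$, put $S_K=V_{i_1}\cup\cdots\cup V_{i_k}$. Then*
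$$\sum_K2^{\tau(S_K)}=O(\nu^{k/2})\qquad\text{and}\qquad\max_K2^{\tau(S_K)}=O(\nu).$$

Proof: Let $d=\lceil\sqrt\nu\rceil$ and $\lambda=2^{k^2}$. The isolated vertices of $G(P)$ form one class. A vertex of degree greater than $d$ is *heavy* and forms a class by itself. There are at most $2d$ heavy vertices. We colour the remaining vertices one at a time with $4d$ colours, and each colour gives a further class. Thus $q\le6d+1$.

Call a colour *available* for $v$ if no neighbour of $v$ has it, and the degrees of the vertices that have it sum to at most $d$. The first condition excludes at most $d$ colours, and the second excludes at most $2\nu/d\le2d$. So at least $d$ colours are available, and we always use one of them. Consequently every class is independent, and the degree sum of a colour never exceeds $2d$.

Let $t_{ij}$ be the number of vertices of colour $i$ that had a neighbour of colour $j$ when they were coloured. Put
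$$l_j=\sum_it_{ij},\qquad\sigma_j=\sum_i\lambda^{t_{ij}}.$$
The number $l_j$ counts distinct vertices that have a neighbour of colour $j$, so $l_j\le2d$ at all times. Define integers $w_{2d}=d$ and $w_l=\lceil(1+\lambda/d)w_{l+1}\rceil$ for $0\le l<2d$. All of them are at least $d$. Hence $w_l\le(1+(\lambda+1)/d)w_{l+1}$, and $w_0\le de^{2\lambda+2}$.

Consider the potential
$$\Phi=\sum_jw_{l_j}\sigma_j,$$
whose initial value is $16d^2w_0$. Let $v$ be the next vertex, and let $J$ be the set of colours already present on its neighbours. Giving $v$ the colour $i$ changes only the terms with $j\in J$. Such a term becomes
$$w_{l_j+1}\bigl(\sigma_j+(\lambda-1)\lambda^{t_{ij}}\bigr).$$
The average of $\lambda^{t_{ij}}$ over the available colours $i$ is at most $\sigma_j/d$. So the average of the new term is at most $w_{l_j+1}(1+\lambda/d)\sigma_j\le w_{l_j}\sigma_j$. Some available colour therefore does not increase $\Phi$, and we choose it.

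This choice takes $O(d\cdot\deg v)$ operations on integers with $O(\log m)$ bits, which gives the stated running time. At the end, $\sum_{i,j}\lambda^{t_{ij}}\le\Phi/d=O(\nu)$. Put $t_{ij}=0$ when $i$ or $j$ is the index of a class that is not a colour. Since $q^2=O(\nu)$, we still have
$$\sum_{i,j=1}^q\lambda^{t_{ij}}=O(\nu). \tag{3}$$

For $k=1$, every $S_K$ is independent and the lemma follows. Let $k\ge2$. An edge inside $S_K$ either has a heavy end or joins two different colours. In the second case, the end that was coloured later is counted in some $t_{i_\alpha i_\beta}$ with $\alpha\ne\beta$. The set $S_K$ contains at most $k$ heavy vertices. Hence
$$\tau(S_K)\le k+\sum_{\alpha\ne\beta}t_{i_\alpha i_\beta}\le k+k^2\max_{\alpha\ne\beta}t_{i_\alpha i_\beta},$$
and therefore
$$2^{\tau(S_K)}\le2^k\sum_{\alpha\ne\beta}\lambda^{t_{i_\alpha i_\beta}}.$$
By (3), the right side is $O(\nu)$ for each $K$, and its sum over all $K$ is $O(q^{k-2}\nu)=O(\nu^{k/2})$. $\Box$

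Every set of at most $k$ atoms is contained in some $S_K$. It is therefore enough to run steps (4) and (5) once for each $K$. The time spent on the partition is $O(m\sqrt\nu)$, because $\nu\le m$. If $\nu=0$, one application of Lemma 3.2 with $S=At(P)$ suffices. Thus we obtain the following result.

**Theorem 5.3.** *For every fixed $k\ge1$, the stable models within distance $k$ of $Z$ can be listed deterministically in time $O(m(1+\nu)^{k/2})$. In particular, $NSM(k)$ and $LSM^{at}(k)$ can be decided in time $O(m^{k/2+1})$.*

## 6 Complexity of the problem $NSM$

Theorem 4.3 limits the speed of every listing algorithm, but a decision algorithm need not inspect all models. We now show that a substantially faster decision algorithm would refute Circuit-SETH.

Let $C$ be a circuit, and regard its nodes as atoms. Let $E(C)$ be the Horn program that contains $g\leftarrow g',g''$ for each gate $g=g'\wedge g''$, and both $g\leftarrow g'$ and $g\leftarrow g''$ for each gate $g=g'\vee g''$. Given the literals that are true under an assignment, $E(C)$ derives exactly the gates that are true under it.

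Suppose that $C$ has $k\ell$ inputs, divided into $k$ blocks of $\ell\ge1$ inputs. Introduce atoms $a(i,u)$ for $1\le i\le k$ and $u\in\{0,1\}^\ell$. Let $P_C$ consist of $E(C)$ and the following rules:

- **(R1)** $a(i,u)\leftarrow\mathbf{not}(a(i,v))$, for all $i$ and all $u\ne v$;
- **(R2)** $g\leftarrow\mathbf{not}(a(i,u))$, for each literal $g$ of block $i$ that is true under $u$;
- **(R3)** $g\leftarrow out$, for each node $g$.

Letting the output derive everything, as in (R3), is a known device. Compare the treatment of minimum axiom sets in [1] and saturation in disjunctive programs [4].

**Lemma 6.1.** *The circuit $C$ is satisfiable if and only if $P_C$ has a stable model that omits at most $k$ atoms. For fixed $k$, the program $P_C$ has size $O(4^\ell+s)$, where $s$ is the size of $C$.*

Proof: The size bound is immediate. Suppose that $C$ accepts $(u_1,\ldots,u_k)$, and let $M$ contain all atoms except $a(1,u_1),\ldots,a(k,u_k)$. In the reduct by $M$, rules (R1) derive exactly the atoms $a(i,u)$ with $u\ne u_i$. Rules (R2) derive the true literals. Then $E(C)$ derives $out$, and (R3) derives all nodes. So $M$ is stable.

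Conversely, let $M$ be a stable model that omits at most $k$ atoms. For each $i$, it omits some $a(i,u_i)$, since otherwise no atom $a(i,u)$ could be derived. Hence it omits nothing else, and $out\in M$. The first derivation of $out$ does not use (R3). It thus derives $out$ by $E(C)$ from the literals true under $(u_1,\ldots,u_k)$, and $C$ accepts this assignment. $\Box$

The choice of the atoms $a(i,u_i)$ accounts for $k/2$ in the exponent. To account for the remaining factor $m$, we first move part of the exhaustive search into the circuit. This is the self-improvement argument of Williams [22].

**Theorem 6.2.** *The following statements are equivalent.*

1. *Circuit-SETH is false.*
2. *There is $\alpha<1/2$ such that, for every sufficiently large fixed $k$, the problem $NSM(k)$ can be decided in time $O(m^{\alpha k})$.*
3. *For some $k\ge1$ and $\varepsilon>0$, the problem $LSM^{at}(k)$ can be decided in time $O(m^{k/2+1-\varepsilon})$.*

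Proof: $(1)\Rightarrow(2)$. Suppose that circuit satisfiability can be decided in time $O(2^{(1-\delta)N}s^c)$, where $0<\delta<1$ and $c\ge1$. Fix $k$ and consider an instance $(P,Z)$. We may assume that $\nu\ge1$. Compute the partition of Lemma 5.2.

Consider the procedure that reads a tuple $K$, runs steps (4) and (5) on $S_K$, and accepts if a model is found. By the second bound of Lemma 5.2, it takes time $O(m^2)$. The standard simulation of machines by circuits converts it, in time $O(m^b)$, into a circuit of size $O(m^b)$, where the exponent $b\ge2$ does not depend on $k$. The instance and the partition are built into the circuit. Its $k\lceil\log q\rceil$ inputs encode $K$, and invalid encodings are rejected.

This circuit is satisfiable exactly when the instance is positive. We can test it in time
$$O\bigl((2q)^{(1-\delta)k}m^{bc}\bigr)=O\bigl(m^{(1-\delta)k/2+bc}\bigr).$$
For $k\ge4bc/\delta$, the exponent is at most $(1/2-\delta/4)k$.

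$(2)\Rightarrow(3)$. The problem $LSM^{at}(k)$ is a special case of $NSM(k)$.

$(3)\Rightarrow(1)$. We may assume that $\varepsilon\le1/2$. Let $C$ have $N$ inputs and size $s$. Put $\ell=\lceil N/(k+2)\rceil$, and add unused inputs so that there are $(k+2)\ell$ of them. Make one copy of $C$ for each assignment to the last $2\ell$ inputs, and let $C'$ be the disjunction of these copies. The circuit $C'$ has $k\ell$ inputs and size $O(4^\ell s)$. It is satisfiable exactly when $C$ is.

The program $P_{C'}$ has size $O(4^\ell s)$ and can be written down in time $4^\ell s^{O(1)}$. By Lemma 6.1, the assumed algorithm decides satisfiability of $C$ in total time
$$(4^\ell)^{k/2+1-\varepsilon}s^{O(1)}=O\bigl(2^{(1-2\varepsilon/(k+2))N}\bigr)\,s^{O(1)}.\qquad\Box$$

Thus, under Circuit-SETH, the exponent in Theorem 5.3 is optimal for every $k$. The lower bound already holds for rules with at most two body literals. For example, deciding whether some stable model omits at most one atom has exponent exactly $3/2$.

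Next we let the radius grow. Call a nonnegative integer function $j(\nu)$ *regular* if it is unbounded, is computable in time polynomial in $\nu$, and satisfies $j(\nu)\le\nu/2$ and $j(\nu+1)-j(\nu)\in\{0,1\}$. This includes logarithmic growth, growth like $\sqrt\nu$, and linear growth.

**Theorem 6.3.** *Assume Circuit-SETH, and let $j$ be regular. There are no constants $\varepsilon>0$ and $c$ such that the instances of $NSM$ with $k=2j(\nu)$ can be decided in time $O(B(\nu,k)^{1-\varepsilon}m^c)$.*

Proof: Suppose that such an algorithm exists. We may assume that $\varepsilon<1$. Let $C$ be a circuit with $N$ inputs and size $s$, where $N$ is large. Take the least $\nu$ with $\binom{\nu}{j(\nu)}\ge2^N$, and put $k=2j(\nu)$. By regularity and minimality,
$$\binom{\nu}{j(\nu)}\le\nu\binom{\nu-1}{j(\nu-1)}<\nu2^N.$$
Since $j(\nu)\to\infty$ and $j(\nu)\le\nu/2$, the left side grows faster than every power of $\nu$. Hence $\nu=2^{o(N)}$. By (2), $B(\nu,k)\le2^{N+o(N)}$.

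Construct a circuit $C'$ with $\nu$ inputs as follows. It checks that its input has exactly $j(\nu)$ ones. It computes the lexicographic rank of the input among such strings, counting from zero. It then evaluates $C$ on the $N$ lowest bits of the rank. The circuit $C'$ has size $\nu^{O(1)}+O(s)$, and it is satisfiable exactly when $C$ is.

Identify the literals $y_i$ and $\neg y_i$ of $C'$ with the atoms $a_i$ and $b_i$ of the program $P_\nu$ from Theorem 4.3. Let $P$ consist of $P_\nu$, the program $E(C')$, the rules $g\leftarrow out$ for all gates $g$, and the constraint
$$f\leftarrow\mathbf{not}(f),\mathbf{not}(out),$$
where $f$ is a new atom. The graph $G(P)$ has exactly $\nu$ edges. Let $Z$ consist of $b_1,\ldots,b_\nu$ and all gates.

As in Lemma 6.1, the stable models of $P$ correspond to the assignments accepted by $C'$. Each consists of the true literals and all gates, so it is at distance exactly $k$ from $Z$. The assumed algorithm therefore decides satisfiability of $C$ in time $2^{(1-\varepsilon)N+o(N)}s^{O(1)}$, a contradiction. $\Box$

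## 7 Stable models of size at least $|P|-k$

We turn to the problem $LSM$. Let $t=|P|-k$ for the input program, and call a stable model *large* if it has at least $t$ atoms. We keep $t$ fixed while transforming the program. No transformation increases the number of rules, so $|P|\le t+k$ throughout. In particular, a large stable model omits at most $k$ atoms of $h(P)$.

To *clean* a program means to delete all literals $\mathbf{not}(a)$ with $a\notin h(P)$. This preserves the stable models and ensures that $Neg(P)\subseteq h(P)$.

**Lemma 7.1.** *Suppose that $|P|\le t+k$, that $Neg(P)\subseteq h(P)$, and that $P$ has a large stable model. Then there is a set $C$ of at most $k$ atoms such that every rule $r$ satisfies $h(r)\in C$ or $b^-(r)\subseteq C$. In particular, $\tau(G(P))\le k$.*

Proof: Let $M$ be a large stable model. At least $t$ rules are generating for $M$. Let $C$ be the set of heads of the other rules, so that $|C|\le k$. If $h(r)\notin C$, then $r$ is generating. Each atom of $b^-(r)$ then lies in $h(P)\setminus M$, so it is the head of a rule that is not generating. $\Box$

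With Lemma 3.2, this already solves $LSM$ in time $O(2^km)$. To make the dependence on $m$ additive, we shrink the program before the search.

**Step 1.** Clean $P$, delete the rules with more than $k$ negated atoms, and clean again. As observed in [21], this preserves the large stable models. Indeed, every subset of $h(P)$ with at least $t$ atoms meets the negative body of each deleted rule. If now $|h(P)|<t$, answer NO. Otherwise $|P|-|h(P)|\le k$.

**Step 2.** Start with $T=\emptyset$ and scan the rules. Whenever $h(r)\notin T$ and $b^-(r)\not\subseteq T$, add to $T$ the atom $h(r)$ and one atom of $b^-(r)\setminus T$. In a positive instance, each such addition includes a new element of the set $C$ of Lemma 7.1. So we answer NO if there are more than $k$ additions.

Then add to $T$ all atoms that head more than one rule. There are at most $k$ of them. Now $|T|\le3k$, and at most $4k$ rules have their heads in $T$. Every $a\in h(P)\setminus T$ heads exactly one rule $r_a$, and $b^-(r_a)\subseteq T$.

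**Step 3.** Let $L$ be the least subset of $h(P)\setminus T$ that contains $a$ whenever $b^+(r_a)\subseteq T\cup L$. For $a\in L$, in the order in which atoms enter $L$, define $U(a)$ to be the body of $r_a$ with each positive atom $b\in L$ replaced by $U(b)$. Thus $U(a)$ is a subset of the at most $6k$ literals over $T$.

Define a program $P'$ as follows. It contains $a\leftarrow U(a)$ for each $a\in L$. It also contains each rule $r\in P$ with $h(r)\in T$ and $b^+(r)\subseteq T\cup L$, with every positive body atom $b\in L$ replaced by $U(b)$.

**Lemma 7.2.** *The programs $P$ and $P'$ have the same stable models.*

Proof: Fix a set of atoms $M$, and let $X$ be either $LM(P^M)$ or $LM((P')^M)$. Then $X\subseteq T\cup L$. Moreover, an atom $a\in L$ belongs to $X$ exactly when the positive atoms of $U(a)$ lie in $X$ and its negated atoms lie outside $M$. For $P'$, both properties are immediate. For $P$, the first follows by induction on derivations. The second follows by induction along $L$, because $r_a$ is the only rule for $a$.

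A set with these two properties satisfies, in both reducts, all rules with heads outside $T$. It also satisfies every rule whose positive body is not contained in $T\cup L$. On each remaining rule, the replacement does not change the truth value of the body. So each of the two least models is a model of the other reduct, and they are equal. $\Box$

**Step 4.** Call a literal over $T$ *frequent* if it belongs to $U(a)$ for more than $k$ atoms $a\in L$. A large stable model satisfies every frequent literal, since otherwise it would omit more than $k$ heads. Call $a\in L$ *idle* if all literals of $U(a)$ are frequent and $a$ does not occur negated in $P'$. Let $I$ be the set of idle atoms. Obtain $Q$ by cleaning $P'$ and deleting the rules with heads in $I$.

**Lemma 7.3.** *The program $Q$ has size $O(k^3)$. The program $P$ has a large stable model if and only if $Q$ has a stable model $X$ that satisfies all frequent literals and has $|X|+|I|\ge t$. In that case, $\tau(G(Q))\le k$.*

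Proof: At most $6k\cdot k$ atoms $a\in L$ have a literal in $U(a)$ that is not frequent. An atom of $L$ can occur negated only in a rule with its head in $T$, so at most $4k\cdot k$ of them do. Thus $Q$ has at most $10k^2+4k$ rules, each with at most $7k$ body literals.

Idle atoms occur in no body of $P'$. Hence $M\mapsto M\setminus I$ is a bijection from the stable models of $P'$ to those of $Q$. It preserves the truth values of literals over $T$. If $M$ satisfies all frequent literals, then $I\subseteq M$. Together with Lemma 7.2, this proves the equivalence.

For the last assertion, apply Lemma 7.1 to the cleaned version of $P'$, which contains $Q$. $\Box$

The algorithm now searches for a vertex cover of $G(Q)$ with at most $k$ atoms, and answers NO if there is none. Otherwise it lists the stable models of $Q$ by Lemma 3.2, and checks the condition of Lemma 7.3. After the atoms of $Q$ are renumbered, this takes time $O(k^32^k)$.

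It remains to bound the cost of constructing $Q$. Steps 1 and 2 and the computation of $L$ take time $O(m)$. We store sets of literals over $T$ as bit vectors, so that one set operation takes time $O(1+k/\log m)$. Step 3 needs $O(m)$ such operations.

To find the frequent literals, we keep a counter for each literal and the set $F$ of literals whose counters have exceeded $k$. For each $a\in L$, we increment the counters of the literals in $U(a)\setminus F$. There are $O(k^2)$ increments in all, so scanning the nonempty differences takes time $O(k^3)$. The idle atoms are found with $O(m)$ further set operations. Only $Q$ is written out explicitly.

The construction therefore takes time $O(m(1+k/\log m)+k^3)$. If $k\le\log m$, the first term is $O(m)$. Otherwise $m<2^k$, and it is $O(k2^k)$. This proves our last result.

**Theorem 7.4.** *On a random access machine with words of logarithmic length, the problem $LSM$ can be decided deterministically in time $O(m+k^32^k)$. The hidden constant does not depend on $k$.*

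## 8 Open problems and conclusions

We have shown that the number of negative dependencies sharply bounds the number of stable models near any set of atoms. The same quantity bounds the time needed to find them. The counting results and the algorithms are unconditional. The lower bounds for the decision problems assume Circuit-SETH, and Theorem 6.2 shows that, for the assertion about all fixed $k$, this assumption is also necessary.

The proof of Theorem 4.2 applies to every family of sets in which any two members differ at both ends of some edge of a given simple graph. This property is all that the counting part of Lemma 3.2 needs. One example is the family of fixed points of a Boolean network in which no variable depends directly on itself. Stable extensions of an argumentation framework are the stable models of a program with $\nu$ at most the number of attacks. So Theorems 5.1 and 5.3 also apply to the repair problem of [14] under the stable semantics.

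The constant in Lemma 5.2 is doubly exponential in $k^2$. We do not know whether $NSM$ has a deterministic algorithm running in time $B(\nu,k)\,m^{O(1)}$ when $k$ is part of the input.

Our lower bounds use the positive cycles created by the rules $g\leftarrow out$. For programs without positive cycles, we leave the exact exponent of $LSM^{at}(k)$ open.
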